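\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\qa}{\hat{q}_{\mathtt{a}}}
\newcommand{\qg}{\hat{q}_{\mathtt{g}}}
\newcommand{\deq}{\triangleq}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{Mixed Codes Beyond the Gilbert-Varshamov Bound with Mean
Alphabet Size $4+\varepsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over a single alphabet, the asymptotic Gilbert-Varshamov (GV) bound is
known to be exponentially loose only from $46$ letters onward. We show
that mixed codes can exceed it with a far smaller average. For every
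$c>4$ we give a fixed mixture of the binary alphabet and one large
alphabet, of arithmetic mean size $c$, for which the exact mixed GV
bound is exceeded exponentially on an interval of small relative
distances. For arbitrary finite mixtures and every $a<1$, the bound is
exceeded at some distances whenever, for some $x$, a fraction
$C_a x^{-a}$ of the alphabets have size at least $x$. We also prove a
converse for additive codes on bits and $Q$-ary symbols, $Q$ large,
whose binary parity-check columns are uniformly random. For these
codes the constant $4$ is optimal at relative distances of at least
$Q^{-3/2}$, and it cannot be lowered below $3$ at any distance.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{mixed} (or \emph{polyalphabetic}) code allows each coordinate
its own alphabet. Short binary/ternary codes have been studied in
detail~\cite{BHOS,Lit}, and general mixed codes were treated
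in~\cite{Sid,PSS,SWS}. Yehezkeally, Al~Kim, Puchinger and
Wachter-Zeh~\cite{YAPW} considered long codes whose alphabet sizes
come from a fixed finite set in fixed proportions. They proved several
asymptotic upper bounds and one lower bound. The latter is of
Gilbert-Varshamov (GV) type, and its redundancy depends only on the
distance and on the arithmetic mean $\qa$ of the alphabet sizes. We
ask how far this lower bound can be improved.

For a single alphabet of size $q$, algebraic-geometry codes exceed the
GV bound exponentially when $q\geq49$ is the square of a prime
power~\cite{TVZ,Iha}. Zinoviev and Litsyn~\cite{ZL} extended this to
all $q\geq46$. For smaller $q$ we know only of improvements by factors
polynomial in the length, e.g.,~\cite{JV,YZ,Sag}. The closest earlier
construction of mixed codes is that of Sidorenko et al.~\cite{Sid},
who restrict the alphabets of a mono-alphabetic mother code. With an
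algebraic-geometry mother code, the resulting bound exceeds the GV
bound only if $\qa>45$ (Proposition~\ref{prop:mother}). The reason is
that every coordinate, however small its alphabet, adds to the genus.

We use algebraic geometry on the large alphabets only, and attach the
other coordinates at random. To see the source of the gain, mix bits
with $Q$-ary symbols at relative distance roughly $Q^{-3/2}$. The GV
argument then spends about $\frac32\ln Q$ on each error, while an
algebraic-geometry code spends about $\ln Q$ on each unit of distance.
Suppose more than two thirds of a typical error pattern lies in the
$Q$-ary coordinates. Then the $Q$-ary patterns outnumber their
syndromes, and a union bound over syndromes is cheaper than one over
patterns. This happens when $\frac{\qa-2}{\qa-1}>\frac23$, that is,
when $\qa>4$.

Several ingredients have precedents. Edel and Bierbrauer~\cite{EB}
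lengthened good codes by a GV argument, and Xing~\cite{Xin} combined
algebraic-geometry codes with counting over a single alphabet. That
such codes have many low-weight words in one coset underlies the
locally dense codes of~\cite{DMS}. Our converse uses a count in the
spirit of Rudra and Uurtamo~\cite{RU}.

Section~\ref{sec:contr} lists our results, and
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:ball}
computes the exact GV exponent, which is our benchmark. We describe the
construction in Section~\ref{sec:length}, and derive its consequences
and its limits in Section~\ref{sec:bounds}. Section~\ref{sec:conc}
gives numerical examples. Two proofs are deferred to the Appendix.

\section{Main contribution}\label{sec:contr}

We compare throughout with the GV bound computed from the exact ball
size, which is at least as strong as the closed form in~\cite{YAPW}.
Alphabet sizes and their proportions are fixed before the length
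grows.
\begin{enumerate}[label=(\roman*)]
\item For every $c>4$ and every sufficiently large $Q$, the mixture of
bits and $Q$-ary symbols with $\qa=c$ admits codes that exceed the GV
bound exponentially, on an explicit interval of small relative
distances (Corollary~\ref{cor:four}).

\item For every $a<1$ there is a constant $C_a$ with the following
property. If, for some $x$, a fraction $C_ax^{-a}$ of the alphabets
have size at least $x$, then the GV bound is exceeded on some
interval, whatever the other alphabets are (Theorem~\ref{thm:tail}).
The mother-code bound gives no such statement for $a>\frac12$.

\item If a fraction $Q^{\kappa-1}$ of the coordinates are $Q$-ary,
$0<\kappa<1$, and the rest are binary, then at a suitable distance the
GV redundancy can be multiplied by $1-\frac{2\kappa}{9}+o(1)$ as
$Q\to\infty$ (Corollary~\ref{cor:factor}). If the binary GV bound is
tight, no constant-factor saving is possible when that fraction is at
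most $Q^{-1+o(1)}$ (Proposition~\ref{prop:cond}).

\item For additive codes with uniformly random binary parity-check
columns, the gain in~(i) is asymptotically exact at relative distance
$(c-1)Q^{-s}$, where $\frac{c-1}{c-2}<s<\frac32$. For large $Q$, these
codes gain nothing when $c<3$. They also gain nothing when $c<4$ and
the relative distance is at least $Q^{-3/2}$
(Theorem~\ref{thm:converse}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

A \emph{profile} is a finite set $\Sigma$ of integers $q\geq2$,
together with weights $\alpha_q>0$ that sum to $1$. For each $n$ we
fix a space $\cQ=\prod_{i=1}^n\mathbb{Z}/q_i\mathbb{Z}$ with
$q_i\in\Sigma$, in which the size $q$ occurs $n_q$ times and
$n_q/n\to\alpha_q$. Let $\qa\deq\sum_q\alpha_qq$ and
$\qg\deq\prod_qq^{\alpha_q}$. A \emph{$(2,Q)$-profile} has
$\Sigma=\{2,Q\}$ with $Q>2$, and for it we write $\alpha\deq\alpha_Q$.

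Let $A(n,d)$ be the largest size of a subset of $\cQ$ whose distinct
words are at Hamming distance at least $d$. For $0<\delta<1$, the
optimal \emph{redundancy} is
\[
r(\delta)\deq\liminf_{n\to\infty}\frac1n
\ln\frac{|\cQ|}{A(n,\lfloor\delta n\rfloor)}.
\]
The maximum rate, taken as usual as an upper limit in $n$, is
$R(\delta)=1-r(\delta)/\ln\qg$.

For $U\subseteq\Sigma$, let $\cQ_U$ be the product of the coordinates
whose sizes lie in $U$. Let $n_U$ be their number, and let
$\alpha_U\deq\sum_{q\in U}\alpha_q$. For $z>0$ we set
\begin{gather*}
\Lambda_U(z)\deq\sum_{q\in U}\alpha_q\ln\bigl(1+(q-1)z\bigr),\\
p_q(z)\deq\frac{(q-1)z}{1+(q-1)z},\qquad
\Delta_U(z)\deq\sum_{q\in U}\alpha_qp_q(z),
\end{gather*}
and we omit the subscript when $U=\Sigma$. For nonempty $U$, the
function $\Delta_U(z)=z\Lambda_U'(z)$ is strictly increasing. Hence
\begin{equation}\label{eq:min}
y\mapsto\Lambda_U(y)-\Delta_U(z)\ln y
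\ \text{ is minimal only at }y=z.
\end{equation}

Finally, let $h(p)\deq-p\ln p-(1-p)\ln(1-p)$ and
$D(t\|\sigma)\deq t\ln\frac t\sigma+(1-t)\ln\frac{1-t}{1-\sigma}$. We
shall use $-(1-p)\ln(1-p)\geq p(1-p)$, or equivalently
\begin{equation}\label{eq:h}
h(p)\geq p\bigl(\ln(e/p)-p\bigr).
\end{equation}
Substitution shows that for $p=p_q(z)$,
\begin{equation}\label{eq:ent}
h(p)+p\ln(q-1)=\ln\bigl(1+(q-1)z\bigr)-p\ln z.
\end{equation}

\section{Size of Balls}\label{sec:ball}

Let $B_j$ denote a Hamming ball of radius $j$ in $\cQ$. The GV
bound~\cite{Sid} states that $A(n,d)\geq|\cQ|/|B_{d-1}|$. A standard
large-deviation computation identifies its exponent as
\[
v(\delta)\deq\min_{0<y\leq1}\bigl(\Lambda(y)-\delta\ln y\bigr).
\]

\begin{lemma}\label{lem:ball}
Let $0<\delta<1$, $Q\deq\max\Sigma$ and $z\deq\delta/(\qa-1)$.
\begin{enumerate}
\item $\frac1n\ln|B_{\lfloor\delta n\rfloor-1}|\to v(\delta)$.
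\item $v(\delta)\leq\delta\ln(e/z)$.
\item If $z\leq1/Q$, then
$v(\delta)\geq\delta\bigl(\ln(e/z)-Qz\bigr)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) For $0<y\leq1$ the ball has at most
$y^{-\delta n}\prod_i(1+(q_i-1)y)$ elements, which gives the upper
bound. The minimizer $y_0$ in the definition of $v$ satisfies
$\Delta(y_0)=\min\{\delta,\Delta(1)\}$. Take $y<y_0$, and consider the
words with exactly $\lfloor p_q(y)n_q\rfloor$ nonzero $q$-ary entries
for every $q$. For large $n$ they lie in the ball around $0$.
By~\eqref{eq:ent}, their number has exponent
$\Lambda(y)-\Delta(y)\ln y$. This tends to $v(\delta)$ as $y\to y_0$.

2) Take $y=z$, and use $\Lambda(z)\leq(\qa-1)z=\delta$.

3) Put $p\deq(q-1)z<1$. By concavity of the logarithm, for every
$y>0$,
\begin{align*}
\ln\bigl(1+(q-1)y\bigr)
&\geq(1-p)\ln\tfrac1{1-p}+p\ln\tfrac yz\\
&\geq p\bigl(1-Qz+\ln\tfrac yz\bigr).
\end{align*}
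Average over $q$ and subtract $\delta\ln y$.
\end{IEEEproof}

Thus the GV bound reads $r(\delta)\leq v(\delta)$, and exceeding it
exponentially means that $r(\delta)<v(\delta)$. Jensen's inequality
gives $\Lambda(y)\leq\ln(1+(\qa-1)y)$. Substituting the right-hand
side into the definition of $v$ yields the closed-form bound
of~\cite{YAPW}. Every improvement on $v$ therefore improves that bound
too.

\section{Lengthening an algebraic-geometry code}\label{sec:length}

Below, $\ell$ always denotes the square of a prime power. We write
$\gamma_x\deq\ln x/(\sqrt x-1)$, which is decreasing for $x>1$. The
only result we take from algebraic geometry is the following.

\begin{theorem}[\cite{TVZ,Iha,GS}]\label{thm:tvz}
For every $\ell$ there are infinitely many lengths $N$, and integers
$g_N$ with $g_N/N\to1/(\sqrt\ell-1)$, such that the following holds.
For every $d\geq1$, some subspace of $\F_\ell^N$ of codimension at
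most $d-1+g_N$ has no nonzero word of weight less than $d$.
\end{theorem}

For nonempty $T\subseteq\Sigma$ define
\[
k_{T,\ell}(\delta)\deq\delta\ln\ell+\alpha_T\gamma_\ell
+\sum_{q\in T}\alpha_q\ln\max\{1,q/\ell\}.
\]
The next lemma is the mother-code argument of~\cite{ZL,Sid}.

\begin{lemma}\label{lem:mother}
Along an infinite sequence of values of $n$, there are codes
$C_T\subseteq\cQ_T$ of minimum distance at least
$d=\lfloor\delta n\rfloor$ with
$\frac1n\ln(|\cQ_T|/|C_T|)\leq k_{T,\ell}(\delta)+o(1)$.
\end{lemma}
\begin{IEEEproof}
For each $N$ in Theorem~\ref{thm:tvz}, take the largest $n$ with
$n_T\leq N$. Then $N/n\to\alpha_T$. In coordinate $i$ of $\cQ_T$, keep
$\min\{q_i,\ell\}$ symbols and map them injectively into $\F_\ell$.
Pad the resulting words with zeros to length $N$. Some coset of the
subspace contains at least a fraction $\ell^{-(d-1+g_N)}$ of these
words. Let $C_T$ be its preimage.
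\end{IEEEproof}

In particular, $r(\delta)\leq k_{\Sigma,\ell}(\delta)$. We record how
far this known bound reaches. The proof is in
Appendix~\ref{app:mother}.

\begin{proposition}\label{prop:mother}
If $k_{\Sigma,\ell}(\delta)<v(\delta)$ for some $\ell$ and $\delta$,
then $\qa>45$. For a $(2,Q)$-profile it also follows that
$\alpha>Q^{-1/2}$.
\end{proposition}

We now apply Lemma~\ref{lem:mother} to only part of the space.
Partition $\Sigma$ into nonempty sets $S$ and $T$, and write words as
pairs $(x,y)\in\cQ_S\times\cQ_T$. For integers $w,d\geq1$ let
\begin{align*}
V&\deq|\{x:\wt(x)<w\}|,\\
W&\deq|\{(x,y):\wt(x)\geq w,\ \wt(x)+\wt(y)<d\}|.
\end{align*}

\begin{lemma}\label{lem:length}
Let $C_T\subseteq\cQ_T$ be a nonempty code of minimum distance at
least $d$, and let $K\deq|\cQ_T|/|C_T|$. Then
\[
A(n,d)\geq\frac{|\cQ|}{4(VK+W)}.
\]
\end{lemma}
\begin{IEEEproof}
Put $\pi\deq K/(2(VK+W))\leq\frac12$. Declare each $x\in\cQ_S$
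\emph{active} with probability $\pi$, and give it a uniform shift
$u_x\in\cQ_T$. All these choices are independent. Call $(x,y)$
\emph{present} if $x$ is active and $y\in u_x+C_T$. This event has
probability $\pi/K$. Discard a present word $(x,y)$ if
\begin{enumerate}[label=(\alph*)]
\item some active $x'\neq x$ has $d(x,x')<w$, or
\item some present $(x',y')$ with $d(x,x')\geq w$ is at distance less
than $d$ from $(x,y)$.
\end{enumerate}
Two surviving words with the same $x$ lie in one translate of $C_T$.
Two surviving words with $x\neq x'$ have $d(x,x')\geq w$ by~(a), and
then distance at least $d$ by~(b). So the survivors have minimum
distance at least $d$.

Both rules involve only choices made at points $x'\neq x$. A present
word is therefore discarded with conditional probability at most
$\pi V+\pi W/K=\frac12$. The expected number of survivors is at least
$|\cQ|\pi/(2K)$, as claimed.
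\end{IEEEproof}

\begin{theorem}\label{thm:general}
For all $\ell$, all $0<\omega<\delta<1$ and all $0<z_T\leq z_S\leq1$,
\begin{multline*}
r(\delta)\leq\Lambda_S(z_S)-\omega\ln z_S\\
+\max\bigl\{k_{T,\ell}(\delta),\
\Lambda_T(z_T)-(\delta-\omega)\ln z_T\bigr\}.
\end{multline*}
\end{theorem}
\begin{IEEEproof}
Let $w\deq\lceil\omega n\rceil$ and $d\deq\lfloor\delta n\rfloor$.
Define
\begin{align*}
P_S&\deq\sum_{x\in\cQ_S}z_S^{\wt(x)}=e^{n\Lambda_S(z_S)+o(n)},\\
P_T&\deq\sum_{y\in\cQ_T}z_T^{\wt(y)}=e^{n\Lambda_T(z_T)+o(n)}.
\end{align*}
Since $z_S\leq1$, we have $V\leq P_Sz_S^{-w}$. If $i\geq w$ and
$i+j<d$, then $z_S^{i-w}z_T^{j-(d-w)}\geq(z_S/z_T)^{i-w}\geq1$. Hence
$W\leq P_Sz_S^{-w}\cdot P_Tz_T^{-(d-w)}$. Apply
Lemma~\ref{lem:length} to the codes of Lemma~\ref{lem:mother}.
\end{IEEEproof}

\begin{corollary}\label{cor:crit}
Let $T\subseteq\Sigma$ be nonempty, $0<z<1$ and $\delta=\Delta(z)$. If
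\begin{equation}\label{eq:crit}
k_{T,\ell}(\delta)<\Lambda_T(z)-\Delta_T(z)\ln z
\end{equation}
for some $\ell$, then $r<v$ on an open interval containing $\delta$.
\end{corollary}
\begin{IEEEproof}
Condition~\eqref{eq:crit} is open in $z$, so it suffices to treat
$\delta$ itself. By~\eqref{eq:min},
$v(\delta)=\Lambda(z)-\delta\ln z$. If $T=\Sigma$, the claim follows
from Lemma~\ref{lem:mother}. Otherwise, apply
Theorem~\ref{thm:general} with $S=\Sigma\setminus T$, $z_T=z$, $z_S$
slightly larger than $z$, and $\omega=\Delta_S(z_S)$.
By~\eqref{eq:min},
\[
\Lambda_S(z_S)-\omega\ln z_S<\Lambda_S(z)-\omega\ln z,
\]
so the second entry of the maximum gives a total below $v(\delta)$. As
$z_S\to z$, the total given by the first entry tends to
$\Lambda_S(z)-\Delta_S(z)\ln z+k_{T,\ell}(\delta)$. This is below
$v(\delta)$ by~\eqref{eq:crit}.
\end{IEEEproof}

\section{Bounds}\label{sec:bounds}

\subsection{Small mean alphabet size}

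Let $Q\deq\max\Sigma$, and define
\[
\sigma\deq1-\frac{\alpha_Q(Q-1)}{\qa-1}.
\]
This is the limiting share of the weight-one words that lie outside
the $Q$-ary coordinates. For a $(2,Q)$-profile,
$\sigma=(1-\alpha)/(\qa-1)$. In this subsection $Q$ need not be a
prime power.

\begin{theorem}\label{thm:gain}
Suppose that $Q\geq16$, $\alpha_Q\leq\frac12$ and
$Q^{-3/2}\ln Q\leq z\leq1/Q$. Put
\[
\delta\deq(\qa-1)z,\qquad t\deq1-\frac{\ln Q+3}{\ln(e/z)}.
\]
If $\sigma\leq t$, then
$v(\delta)-r(\delta)\geq\delta\bigl(D(t\|\sigma)-Qz\bigr)$.
\end{theorem}
\begin{IEEEproof}
Let $T=\{Q\}$, and let $\ell$ be the power of $4$ with
$Q\leq\ell<4Q$. Since $\alpha_Q(Q-1)z\leq\delta$ and $Q\geq16$,
\[
\alpha_Q\gamma_\ell\leq\frac{\delta\ln Q}{z(Q-1)(\sqrt Q-1)}
\leq\frac{\delta\,Q^{3/2}}{(Q-1)(\sqrt Q-1)}\leq\frac{3\delta}2.
\]
As $\ln4+\frac32<3$, it follows that
\begin{equation}\label{eq:k}
k_{T,\ell}(\delta)\leq\delta(\ln Q+3)=(1-t)\delta\ln(e/z).
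\end{equation}
In Theorem~\ref{thm:general} choose
\[
\omega=t\delta,\qquad z_S=\frac t\sigma\,z,\qquad
z_T=\frac{1-t}{1-\sigma}\,z.
\]
Then $z_T\leq z\leq z_S$. Moreover $t<\frac13$, $\delta<1$ and
$\sigma(\qa-1)\geq1-\alpha_Q\geq\frac12$, so $z_S\leq2t\delta<1$.

The inequality $\ln(1+x)\leq x$ gives $\Lambda_S(z_S)\leq t\delta$ and
$\Lambda_T(z_T)\leq(1-t)\delta$. Together with~\eqref{eq:k}, this
bounds both entries of the maximum by $(1-t)\delta\ln(e/z_T)$.
Therefore
\begin{align*}
r(\delta)&\leq t\delta\ln(e/z_S)+(1-t)\delta\ln(e/z_T)\\
&=\delta\bigl(\ln(e/z)-D(t\|\sigma)\bigr).
\end{align*}
Part~3 of Lemma~\ref{lem:ball} completes the proof.
\end{IEEEproof}

In the next two corollaries, $o(1)$ refers to $Q\to\infty$. The limit
in $n$ has already been taken.

\begin{corollary}\label{cor:four}
Fix $c>4$ and $\frac{c-1}{c-2}<s<\frac32$. The $(2,Q)$-profile with
$\alpha=\frac{c-2}{Q-2}$ has $\qa=c$ and $\qg=2+o(1)$. Uniformly over
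$Q^{-3/2}\ln Q\leq\frac{\delta}{c-1}\leq Q^{-s}$, it satisfies
\[
v(\delta)-r(\delta)\geq
\delta\Bigl(D\bigl(1-\tfrac1s\,\big\|\,\tfrac1{c-1}\bigr)-o(1)\Bigr).
\]
In particular, $r<v$ on this interval for all sufficiently large $Q$.
\end{corollary}
\begin{IEEEproof}
We have $\qa=2+\alpha(Q-2)$ and $\qg=2(Q/2)^\alpha$. In
Theorem~\ref{thm:gain}, $\sigma\to\frac1{c-1}<1-\frac1s$, while
$t\geq1-\frac1s-o(1)$ and $Qz\leq Q^{1-s}$. The claim follows since
$D(t\|\sigma)$ is increasing in $t$ for $t\geq\sigma$.
\end{IEEEproof}

\begin{corollary}\label{cor:factor}
Fix $0<\kappa<1$. For the $(2,Q)$-profile with $\alpha=Q^{\kappa-1}$,
and $\delta=(\qa-1)Q^{-3/2}\ln Q$,
\[
r(\delta)\leq\bigl(1-\tfrac{2\kappa}9+o(1)\bigr)v(\delta).
\]
\end{corollary}
\begin{IEEEproof}
Here $t\to\frac13$ and $\sigma=(1+o(1))Q^{-\kappa}$. Thus
Theorem~\ref{thm:gain} gives
$v(\delta)-r(\delta)\geq(\frac\kappa3-o(1))\delta\ln Q$. By
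Lemma~\ref{lem:ball}, $v(\delta)=(\frac32+o(1))\delta\ln Q$.
\end{IEEEproof}

\subsection{Arbitrary profiles}

Let $F(x)\deq\sum_{q\geq x}\alpha_q$, and define
\[
f_\ell(q)\deq\ln\Bigl(1+\frac{\min\{q,\ell\}-1}{\max\{q,\ell\}}\Bigr)
=\ln\frac{\ell+q-1}{\max\{q,\ell\}}>0.
\]
At $z=1/\ell$, condition~\eqref{eq:crit} becomes
\begin{equation}\label{eq:crit2}
\Delta_S(1/\ell)\ln\ell+\alpha_T\gamma_\ell
<\sum_{q\in T}\alpha_qf_\ell(q),
\end{equation}
where $S=\Sigma\setminus T$ may be empty.

\begin{theorem}\label{thm:tail}
For every $a<1$ there is a constant $C_a$ such that the following
holds for every profile. If $F(x)\geq C_ax^{-a}$ for some $x\geq1$,
then $r<v$ on a nonempty open interval.
\end{theorem}
\begin{IEEEproof}
Increasing $a$ weakens the hypothesis, so we may assume
$a\geq\frac12$. The maximum $M$ of $x^aF(x)$ over $x\geq1$ is attained
at some $X\in\Sigma$, and $X\geq M\geq C_a$. Let $\ell$ be the power
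of $4$ with $X\leq\ell<4X$, and let
$T\deq\{q\in\Sigma:q\geq X^{3/4}\}$.

By maximality, $F(4X)\leq4^{-a}F(X)\leq\frac12F(X)$. For $X\leq q<4X$
we have $f_\ell(q)\geq\ln(1+\frac{X-1}{4X})\geq\ln\frac98$. The
right-hand side of~\eqref{eq:crit2} is therefore at least
$\frac12\ln\frac98\cdot MX^{-a}$.

On the left-hand side, $\alpha_T\leq MX^{-3a/4}$, and
\begin{align*}
\Delta_S(1/\ell)&\leq\frac1X\sum_{q\in S}\alpha_q(q-1)
\leq\frac1X\int_1^{X^{3/4}}F(x)\,dx\\
&\leq\frac{MX^{-a}}{1-a}\,X^{-(1-a)/4}.
\end{align*}
So the left-hand side is at most
\[
MX^{-a}\Bigl(\frac{X^{-(1-a)/4}\ln(4X)}{1-a}+X^{a/4}\gamma_X\Bigr).
\]
The bracket depends only on $a$ and $X$, and it tends to $0$ as
$X\to\infty$. Hence~\eqref{eq:crit2} holds if $C_a$ is large enough,
and Corollary~\ref{cor:crit} applies.
\end{IEEEproof}

\subsection{Limits on further improvement}

We first give an unconditional converse for a class of codes that
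contains an additive version of our construction. Consider a
$(2,Q)$-profile in which $Q$ is a power of $2$. Relabeling symbols
preserves distances, so we may identify $\cQ$ with
$\F_2^{n_2}\times\F_Q^{n_Q}$.

\begin{definition}
Fix any $\F_2$-linear map $\phi\colon\F_Q^{n_Q}\to\F_2^m$, and then
draw a uniform binary $m\times n_2$ matrix $H$. We call
$\{(x,y):Hx=\phi(y)\}$ a \emph{half-random code}. Let $m_n$ be the
least $m$ for which some $\phi$ yields minimum distance at least
$\lfloor\delta n\rfloor$ with probability at least $\frac12$. We put
$r^*(\delta)\deq\liminf_{n\to\infty}(m_n\ln2)/n$.
\end{definition}

Such a code has at least $|\cQ|/2^m$ words, so $r\leq r^*$. The map
$\phi$ need not come from algebraic geometry.

\begin{lemma}\label{lem:add}
If $T=\{Q\}$ and $\ell\geq Q$ is a power of $4$, then
Theorem~\ref{thm:general} holds with $r^*$ in place of $r$.
Consequently, so do Theorem~\ref{thm:gain} and
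Corollaries~\ref{cor:four} and~\ref{cor:factor} for these profiles.
\end{lemma}
\begin{IEEEproof}
In the proof of Lemma~\ref{lem:mother}, embed $\F_Q$ into $\F_\ell$
additively. The syndrome map is then $\F_2$-linear. Its kernel has no
nonzero word of weight less than $d$, and its image has size
$K\leq\ell^{d-1+g_N}$. Take the least $m$ with $2^m\geq2(VK+W)$, and
obtain $\phi$ by embedding that image linearly into $\F_2^m$.

A nonzero codeword $(x,y)$ of weight less than $d$ must have $x\neq0$,
and for each such $x$ the vector $Hx$ is uniform. If $\wt(x)<w$, then
$Hx$ must lie in the image of $\phi$. This happens for some such $x$
with probability at most $VK/2^m$. The words with $\wt(x)\geq w$
contribute at most $W/2^m$. Thus $2^{m_n}\leq4(VK+W)$, which replaces
Lemma~\ref{lem:length} in the proof of Theorem~\ref{thm:general}.
\end{IEEEproof}

The following lower bound is proved in Appendix~\ref{app:syn}.

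\begin{lemma}\label{lem:syn}
Let $0<\beta<1$ satisfy $\beta\delta<\alpha$ and
$(1-\beta)\delta<1-\alpha$. Suppose that $\beta<\frac12$, or that
$\beta\ln\frac{22(\qa-1)}{\delta}<\ln Q$. Then
$r^*(\delta)\geq E(\beta)$, where
\[
E(\beta)\deq(1-\alpha)h\Bigl(\tfrac{(1-\beta)\delta}{1-\alpha}\Bigr)
+\alpha h\Bigl(\tfrac{\beta\delta}{\alpha}\Bigr)
+\beta\delta\ln(Q-1).
\]
\end{lemma}

\begin{theorem}\label{thm:converse}
Fix $c>2$, and consider the $(2,Q)$-profile with $\qa=c$, where
$Q\to\infty$ through powers of $2$.
\begin{enumerate}
\item If $c>4$, $\frac{c-1}{c-2}<s<\frac32$ and
$\delta=(c-1)Q^{-s}$, then
\[
\frac{v(\delta)-r^*(\delta)}{\delta}\to
D\bigl(1-\tfrac1s\,\big\|\,\tfrac1{c-1}\bigr).
\]
\item If $c<4$ and $Q$ is large enough, then
$r^*(\delta)\geq v(\delta)$ for all $Q^{-3/2}\leq\delta<1$.
\item If $c<3$ and $Q$ is large enough, then
$r^*(\delta)\geq v(\delta)$ for all $0<\delta<1$.
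\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) The lower bound is Corollary~\ref{cor:four}, by way of
Lemma~\ref{lem:add}. For the upper bound, fix $1-\frac1s<t<1$ and put
$\beta=1-t$ and $z=Q^{-s}$. Since $\beta s<1$ and
$\delta/\alpha\to0$, Lemma~\ref{lem:syn} applies for large $Q$.
By~\eqref{eq:h},
\begin{align*}
\frac{E(\beta)}\delta&\geq t\ln\frac{e\sigma}{tz}
+(1-t)\ln\frac{e(1-\sigma)}{(1-t)z}-o(1)\\
&=\ln(e/z)-D(t\|\sigma)-o(1).
\end{align*}
Compare this with part~2 of Lemma~\ref{lem:ball}. Let $Q\to\infty$,
and then let $t\to1-\frac1s$.

2) and 3) The function $r^*$ is non-decreasing, while $v$ is
continuous and is constant for $\delta\geq\Delta(1)$. We may therefore
assume $\delta=\Delta(z)$ with $0<z<1$. Take
$\beta=\alpha p_Q(z)/\delta$, so that
$(1-\beta)\delta=(1-\alpha)p_2(z)$. Then $E(\beta)=v(\delta)$
by~\eqref{eq:min} and~\eqref{eq:ent}. Since $p_Q(z)\leq(Q-1)p_2(z)$,
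\[
\beta\leq1-\sigma=\tfrac{c-2}{c-1}+o(1)
\]
uniformly in $z$. If $c<3$, this gives $\beta<\frac12$ for large $Q$.
If $c<4$, it keeps $\beta$ below a constant smaller than $\frac23$.
For $\delta\geq Q^{-3/2}$ we also have
$\ln\frac{22(c-1)}\delta\leq\frac32\ln Q+O(1)$. In both cases
Lemma~\ref{lem:syn} applies.
\end{IEEEproof}

For unrestricted codes, a much larger gain would improve the binary GV
bound.

\begin{proposition}\label{prop:cond}
Assume that the binary GV bound is asymptotically tight, i.e., that
the binary redundancy is $h(x)$ at every relative distance
$0<x<\frac12$. Then every $(2,Q)$-profile satisfies
\[
v(\delta)-r(\delta)\leq\delta\bigl(\ln\tfrac1\sigma+\tfrac12\bigr)
\quad\text{for }0<\delta\leq\tfrac{1-\alpha}2.
\]
Moreover, if $Q\to\infty$ and $\alpha\leq Q^{-1+o(1)}$, then
$r(\delta)/v(\delta)\to1$ uniformly over $0<\delta<1$.
\end{proposition}
\begin{IEEEproof}
Let $\delta'\deq\min\{\frac\delta{1-\alpha},\frac12\}$ and
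$b\deq(1-\alpha)h(\delta')$. Given a mixed code, keep the words with
the most frequent $Q$-ary part. They form a binary code of length
$n_2$, with no smaller distance and no smaller density. Hence
$r(\delta)\geq b$ by the assumption. If
$\delta\leq\frac{1-\alpha}2$, then~\eqref{eq:h} gives
$b\geq\delta(\ln(e/\delta')-\frac12)$. Part~2 of
Lemma~\ref{lem:ball} now yields the first claim.

For the second claim, note that $\ln\frac1\sigma=o(\ln Q)$. If
$\delta\leq Q^{-1/2}$, then $b\geq(\frac12-o(1))\delta\ln Q$, and the
first claim suffices. Otherwise $b\geq Q^{-1/2}$ for large $Q$. Since
$\Lambda_{\{Q\}}(y)\leq\alpha\ln Q$ for $y\leq1$, we then have
$v(\delta)\leq b+\alpha\ln Q=(1+o(1))b$.
\end{IEEEproof}

Under the same assumption, the saving $v(\delta)-r(\delta)$ obtained
in Corollary~\ref{cor:factor} is within a factor $3+o(1)$ of the
largest possible one.

\section{Conclusion}\label{sec:conc}

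The improvement appears already for common symbol sizes.
Table~\ref{tab:ex} checks~\eqref{eq:crit} with $T=\{Q\}$ and $\ell=Q$,
for $(2,Q)$-profiles with $L$ bits per $Q$-ary symbol. After division
by $\alpha$, the two sides of~\eqref{eq:crit} are
\begin{align*}
\text{left}&=\bigl(p_Q(z)+Lp_2(z)\bigr)\ln Q+\gamma_Q,\\
\text{right}&=\ln\bigl(1+(Q-1)z\bigr)-p_Q(z)\ln z.
\end{align*}
Thus codes with $96\%$ bits and $4\%$ bytes exceed the GV bound
exponentially near $\delta=0.01125$. With $16$-bit symbols, a mean
alphabet size below $6$ suffices. By Proposition~\ref{prop:mother},
the mother-code bound covers neither case.

\begin{table}[t]
\centering
\caption{Two profiles that satisfy~\eqref{eq:crit}}
\label{tab:ex}
\begin{tabular}{cccccc}
\hline
$Q$ & $L$ & $\qa$ & $(Q-1)z$ & left & right\\
\hline
$256$ & $24$ & $12.16$ & $1/3$ & $<1.930$ & $>1.947$\\
$65536$ & $16384$ & $<6$ & $1/24$ & $<0.603$ & $>0.611$\\
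\hline
\end{tabular}
\end{table}

Our results need some large alphabets, and they do not show that $r<v$
for a profile such as $\Sigma=\{2,3,5,7\}$. The half-random codes of
Lemma~\ref{lem:add} are additive, so they can be encoded by linear
algebra once $\phi$ is given. We have no efficient decoder for them.
We also leave open whether any profile with $\qa\leq4$ exceeds the GV
bound. For a fixed mean below $4$ and large $Q$,
Theorem~\ref{thm:converse} shows that a $(2,Q)$-profile would require
either relative distances below $Q^{-3/2}$ or codes that are not
half-random.

\appendix

\subsection{Reach of the mother-code bound}\label{app:mother}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:mother}]
Since $v(\delta)\leq\Lambda(1/\ell)+\delta\ln\ell$, the hypothesis
implies
\begin{equation}\label{eq:need}
\gamma_\ell<\sum_q\alpha_qf_\ell(q).
\end{equation}
We have $f_\ell(q)<\ln2<\gamma_{25}$, so $\ell\geq49$. Next,
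$f_\ell(q)\leq\ln(1+\frac{q-1}\ell)$. By Jensen's
inequality,~\eqref{eq:need} therefore gives
$\qa-1>\ell(e^{\gamma_\ell}-1)$. For $\ell=49$ the right-hand side is
$49(7^{1/3}-1)>44$. For $\ell\geq64$ it is at least
\[
\ell\gamma_\ell+\tfrac12\ell\gamma_\ell^2
\geq(\sqrt\ell+1)\ln\ell+\tfrac12\ln^2\ell>44.
\]
Hence $\qa>45$.

For a $(2,Q)$-profile we use $f_\ell(2)\leq\ell^{-1/2}$,
$f_\ell(Q)\leq\min\{1,Q/\ell\}\leq\sqrt{Q/\ell}$ and
$\gamma_\ell>2\ell^{-1/2}$. Substituting into~\eqref{eq:need} gives
$\alpha\sqrt Q>1$.
\end{IEEEproof}

\subsection{Syndromes of a sphere}\label{app:syn}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:syn}]
Let $n$ be large, and put $d\deq\lfloor\delta n\rfloor$,
$j\deq\lfloor\beta d\rfloor$ and $i\deq d-1-j\geq1$. Take a map $\phi$
that attains $m=m_n$. Its kernel has no nonzero word of weight less
than $d$, since such a word would give a light codeword for every $H$.
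Let $\mathcal{S}$ be the set of words of weight $j$ in $\F_Q^{n_Q}$.

We first show that $|\phi(\mathcal{S})|\geq|\mathcal{S}|/2$. If
$\beta<\frac12$, then $2j<d$, and $\phi$ is injective on
$\mathcal{S}$. Suppose that $\beta\geq\frac12$. Fix supports $J,J'$ of
size $j$, and count the pairs $y\neq y'$ with these supports and
$\phi(y)=\phi(y')$. There are none if $|J\cup J'|<d$. Otherwise, the
Singleton bound leaves at most $Q^{|J\cup J'|-d+1}$ choices for
$y-y'$, and each choice arises from at most $Q^{|J\cap J'|}$ pairs.
So there are at most $Q^{2j-d+1}$ pairs.

Sum over $J$ and $J'$, and divide by
$|\mathcal{S}|=\binom{n_Q}j(Q-1)^j$. The fraction of words in
$\mathcal{S}$ that share their image with another word of
$\mathcal{S}$ is at most
\[
\binom{n_Q}{j}\frac{Q^{2j-d+1}}{(Q-1)^j}
\leq\Bigl(\frac{e\,n_Q\,Q^2}{j(Q-1)}\Bigr)^jQ^{1-d}.
\]
The logarithm of the right-hand side, divided by $d$, tends to
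\[
\beta\ln\frac{e\,\alpha\,Q^2}{\beta\delta(Q-1)}-\ln Q
\leq\beta\ln\frac{22(\qa-1)}\delta-\ln Q<0.
\]
Here we used $\alpha(Q-1)\leq\qa-1$ and
$\frac{eQ^2}{\beta(Q-1)^2}\leq8e<22$. The fraction therefore tends to
$0$, which proves the claim.

Now let $Z$ count the binary words $x$ of weight $i$ with
$Hx\in\phi(\mathcal{S})$. Each such $x$ gives a codeword of weight
$d-1$, so $\Pr(Z=0)\geq\frac12$. For distinct nonzero binary words
$x$, the vectors $Hx$ are uniform and pairwise independent. Hence
$\operatorname{Var}Z\leq\mathbb{E}Z$, and Chebyshev's inequality gives
$\Pr(Z=0)\leq1/\mathbb{E}Z$. It follows that
\[
2\geq\mathbb{E}Z\geq2^{-m-1}\binom{n_2}{i}\binom{n_Q}{j}(Q-1)^j.
\]
Taking logarithms, $m\ln2\geq nE(\beta)-o(n)$.
\end{IEEEproof}

\end{document}
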